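\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\begin{center}
{\large\bf Two Stochastic Algorithms and an Exact Solvability Threshold\\
for Convex Optimization with Inconsistent Fixed Point Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
A convex stochastic program in a real Hilbert space is considered whose random fixed point constraints need not be consistent. A feasible point lies in a ball of radius $R$ and has residual at most $\sigma$ with probability at least $1-\eta$. The mappings are firmly nonexpansive, the stochastic subgradients are bounded, and both are available only through an oracle. The task is to find a nearly optimal point whose residual is at most $\delta>\sigma$ with probability at least $1-\theta$, where $\theta>\eta$. For $\theta<1/2$, the value $\delta=\sqrt{\sigma(R+\sigma)}$ is shown to be the exact threshold for dimension-free solvability. Below it, two mappings already force a number of oracle calls that is exponential in the dimension. Above it, two algorithms with dimension-free complexity are given, together with a lower bound that is exponential in
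\[
\frac{R^2}{\delta^2-\sigma(R+\sigma)}\,\log\frac{1}{1-\eta^2/\theta^2}.
\]
The lower bound applies to all randomized algorithms in infinite dimension when $\theta\le1/4$, $\delta\le R/48$, and the objective tolerance is small enough. The algorithms match it, up to polynomial factors and a constant factor in the exponent, provided that $\eta/\theta$ is bounded away from zero or $\delta$ exceeds the threshold by a fixed factor.

\section{Introduction}\label{sec:1}

Many stochastic programs have so many constraints that an algorithm can only inspect them by sampling. Constraints that come from data or from different users often conflict, so it matters what can still be computed when no point satisfies all of them.

The consistent case has a well-developed theory. Random projection algorithms \cite{nedic,wang} minimize a convex function over an intersection of simple convex sets. Iiduka \cite{iiduka} replaced the projections with sampled firmly nonexpansive mappings, which covers sets whose projections are unavailable, and combined stochastic gradient and proximal steps with the Halpern iteration \cite{halpern}. Renegar and Zhou \cite{renegar} bounded the work needed to satisfy most sampled convex constraints approximately. The oracle complexity of a single nonexpansive mapping is known exactly \cite{park}, and recent stochastic methods \cite{jelena,iiduka2026} find a fixed point of the mean of a random mapping. Without a common fixed point, however, a fixed point of the mean may have a large residual for every individual mapping.

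Two models of inconsistency are standard. The first allows small residuals. It underlies the generalized convex feasible set \cite{combettes,yamada} used in the experiments of \cite{iiduka}. This model is convex for projections, but the residual $\|x-T(x)\|$ of a firmly nonexpansive mapping need not be convex. The second model allows a constraint to fail with small probability. Such chance constraints are NP-hard \cite{luedtke} and are usually treated by convex approximation \cite{jiang,nemirovski} or by sampling scenarios \cite{calafiore,campi}. Quantile methods \cite{haddock} handle corrupted linear equations under assumptions on the matrix.

This paper studies the oracle complexity of the problem in \cite{iiduka} when both kinds of inconsistency are present. The optimum is taken over points in a ball of radius $R$ whose residual exceeds $\sigma$ with probability at most $\eta$. An algorithm must nearly attain this optimum at a point whose residual exceeds $\delta$ with probability at most $\theta$. The subgradients are assumed bounded. No error bound, interior point, or condition on the distribution is assumed.

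The first contribution is an exact threshold (Theorem \ref{thm:main}(i), (ii)). If $\delta>\sqrt{\sigma(R+\sigma)}$, the number of oracle calls can be bounded independently of the dimension and of the number of constraints, and the bound is polynomial when $\eta=0$. If $\sigma<\delta<\sqrt{\sigma(R+\sigma)}$ and $\theta<1/2$, the number of calls must grow exponentially with the dimension, even for two mappings and a constant objective. For projections, every $\delta>\sigma$ admits a dimension-free bound (Remark \ref{rem:proj}). Fixed point constraints are therefore provably harder than projection constraints once they are inconsistent. The same threshold governs the feasibility problem for the mean square residual, where a stochastic Halpern-type iteration attains it (Proposition \ref{prop:ms} and Remark \ref{rem:ms}).

The second contribution is the exponent of the complexity above the threshold (Theorem \ref{thm:main}(ii), (iii)). It is the quantity displayed in the abstract, up to a constant factor, in the parameter range stated there. The closest earlier results concern agnostic learning of half-spaces with a margin, which corresponds to explicit linear constraints, $\sigma=0$, and no objective. After the improper learners of \cite{birnbaum,long}, Diakonikolas, Kane, and Manurangsi \cite{dkm19} gave a proper learner with running time $\mathrm{poly}(d)\,(1/\varepsilon)^{\tilde O(1/(\alpha\gamma)^2)}$ for margin $\gamma$, approximation ratio $\alpha$, and additive error $\varepsilon$. They also proved a nearly matching lower bound for constant $\alpha$ under the exponential time hypothesis. The shape of the exponent for $\sigma=0$ is thus anticipated in \cite{dkm19}, but the method used there for large $\alpha$ depends on the constraints being linear. The upper bounds here apply to arbitrary firmly nonexpansive mappings. The lower bounds are unconditional and show that, for a fixed ratio $\eta/\theta>0$, the exponent has a simple pole at the threshold.

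Section \ref{sec:2} states the problem and the main theorem. Section \ref{sec:3} analyzes a relaxation algorithm with increasing step sizes. Section \ref{sec:4} analyzes a Halpern-type algorithm that discards constraints according to Gaussian scores. Section \ref{sec:5} proves the lower bounds, and Section \ref{sec:6} lists the cases left open.

\section{Preliminaries}\label{sec:2}

\subsection{Notation and definitions}

Throughout, $H$ is a separable real Hilbert space, $B(R)$ is its closed ball of radius $R$ about $0$, and $P_K$ is the metric projection onto a nonempty closed convex set $K$. A mapping $T\colon H\to H$ is firmly nonexpansive if and only if $2T-\mathrm{Id}$ is nonexpansive \cite[Chapter 4]{bc}. Metric projections are firmly nonexpansive. Logarithms are natural, and $c$ denotes a positive absolute constant that may change between statements.

An {\em isonormal process} on $H$ is a centered Gaussian family $(g(u))_{u\in H}$ with $\E[g(u)g(v)]=\langle u,v\rangle$. A jointly measurable version is $g(u):=\sum_j\zeta_j\langle u,e_j\rangle$, with value $0$ where the series diverges. Here $(e_j)$ is an orthonormal basis and the $\zeta_j$ are independent standard normal variables. Finitely many values of $g$ can be generated on demand by Gram--Schmidt orthogonalization.

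The following form of Hoeffding's inequality is used \cite[Theorem 3.5]{pinelis}. If $X_1,\ldots,X_m$ are independent centered random vectors in a separable Hilbert space and $\|X_i\|\le M$, then
\begin{equation}\label{hoeffding}
\PP\bigl(\|X_1+\cdots+X_m\|\ge mt\bigr)\le2\exp\bigl(-mt^2/(2M^2)\bigr)\qquad(t>0).
\end{equation}

\subsection{Main problem and propositions}\label{subsec:2.2}

Let $w$ be a random index with law $\mu$ on an arbitrary measurable space $\cI$. All functions of $(w,x)$ below are assumed jointly measurable.

\begin{prob}\label{prob:1}
Let $C$ be a given closed convex set with $0\in C\subset B(R)$. Suppose that
\begin{enumerate}
\item[{\em(A1)}] each $T^{(w)}\colon H\to H$ is firmly nonexpansive;
\item[{\em(A2)}] each $f^{(w)}\colon H\to\mathbb{R}$ is convex, $f(x):=\E[f^{(w)}(x)]$ is finite on $C$, and $\mathsf{G}^{(w)}(x)\in\partial f^{(w)}(x)$ satisfies $\|\mathsf{G}^{(w)}(x)\|\le G$ for $x\in C$.
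\end{enumerate}
Put $\rho^{(w)}(x):=\|x-T^{(w)}(x)\|$ and $V_t(x):=\mu\{w\colon\rho^{(w)}(x)>t\}$. The problem is to
\[
\text{minimize } f(x)\ \text{ subject to }\ x\in C,\quad V_\sigma(x)\le\eta.
\]
A solution $x^\star$ is assumed to exist, and $f^\star:=f(x^\star)$. One oracle call either draws an independent index from $\mu$ or returns $T^{(w)}(x)$ and $\mathsf{G}^{(w)}(x)$ for a chosen point $x$ and a previously drawn index $w$.
\end{prob}

When $\cI$ is finite, $\mu$ has full support, and $\sigma=\eta=0$, the feasible set is $C\cap\bigcap_w\mathrm{Fix}(T^{(w)})$, as in \cite{iiduka}. Fix tolerances with
\[
0\le\sigma<\delta\le R,\qquad0\le\eta<\theta<1,\qquad0<\epsilon\le GR.
\]
An {\em approximate solution} is a point $x\in C$ with
\[
f(x)\le f^\star+\epsilon\quad\text{and}\quad V_\delta(x)\le\theta.
\]
The {\em oracle complexity} $\cN$ is the least $N$ for which some randomized algorithm, given $C$ and the numerical parameters, makes at most $N$ calls and returns an approximate solution with probability at least $2/3$ on every instance in $H$. If no such $N$ exists, $\cN:=\infty$. Define
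\[
\delta_\star:=\sqrt{\sigma(R+\sigma)},\qquad\nu:=\frac{\eta}{\theta},\qquad\Lambda:=\log\frac1{1-\nu^2},
\]
and, when $\delta>\delta_\star$,
\[
\Delta:=\delta^2-\delta_\star^2,\qquad
\Gamma:=\frac{R^2\Lambda}{\Delta},\qquad
\omega:=\min\Bigl\{\frac1\nu,\frac{\delta^2}{\Delta}\Bigr\},\qquad
\Pi:=\frac{2GR^3}{\epsilon\Delta(\theta-\eta)},
\]
with $1/0:=\infty$. Note that $\omega\ge1$ and $\Pi\ge2$.

\begin{thm}\label{thm:main}
The oracle complexity of Problem \ref{prob:1} has the following properties.
\begin{enumerate}
\item[{\em(i)}] If $\delta<\delta_\star$, $\theta<1/2$, and $\dim H\ge d\ge3$, then
\[
\cN+1\ge\Bigl(\frac{\sigma R}{\delta^2-\sigma^2}\Bigr)^{(d-2)/2}.
\]
The base exceeds $1$, so $\cN=\infty$ when $\dim H=\infty$.
\item[{\em(ii)}] If $\delta>\delta_\star$, then $\cN\le\Pi^{c}\exp(c\,\omega\Gamma)$.
\item[{\em(iii)}] If $\delta_\star<\delta\le R/48$, $\theta\le1/4$, $\epsilon\le G(\delta-\delta_\star)$, and $\dim H=\infty$, then
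$\cN+1\ge\frac12\exp(10^{-6}\Gamma)$.
\end{enumerate}
\end{thm}

The exponents in (ii) and (iii) have the same order whenever $\omega$ is bounded. For example, $\omega\le4/3$ for all $\nu$ if $\delta\ge2\delta_\star$, and $\omega\le2$ for all $\delta>\delta_\star$ if $\theta\le2\eta$.

Three propositions are shared by the two algorithms. The first explains the value of $\delta_\star$. Define
\begin{equation}\label{anchor}
A^{(w)}(x):=T^{(w)}(x)-\Bigl(1+\frac\sigma R\Bigr)x.
\end{equation}
This is a positive multiple of the displacement of a Halpern step with anchor $0$ and anchor weight $\sigma/(R+\sigma)$.

\begin{prop}\label{prop:cut}
For $x\in H$, $y\in B(R)$, and $w\in\cI$,
\begin{align}
\langle T^{(w)}(x)-x,y-x\rangle&\ge\rho^{(w)}(x)^2-\rho^{(w)}(y)^2-\rho^{(w)}(y)\|x-y\|,\label{cut1}\\
\frac\sigma R\langle-x,y-x\rangle&\ge\sigma\|x-y\|-\sigma R.\label{cut2}
\end{align}
In particular, if $\rho^{(w)}(y)\le\sigma$, then
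\begin{equation}\label{cut3}
\langle A^{(w)}(x),y-x\rangle\ge\rho^{(w)}(x)^2-\delta_\star^2.
\end{equation}
\end{prop}

\begin{proof}
Put $D:=\|x-y\|$. The mapping $2T^{(w)}-\mathrm{Id}$ is nonexpansive and moves $y$ by $2\rho^{(w)}(y)$. Hence
\[
\|(x-y)+2(T^{(w)}(x)-x)\|\le D+2\rho^{(w)}(y),
\]
and squaring gives \eqref{cut1}. Next, $\langle-x,y-x\rangle=D^2-\langle y,y-x\rangle\ge D^2-RD\ge RD-R^2$, which gives \eqref{cut2}. Adding the two inequalities gives \eqref{cut3}.
\end{proof}

The objective is handled by a standard level-set device. Normalize $f(0)=0$, so that $|f|\le GR$ on $C$. Put $\bar{\mathsf{G}}(x):=\E[\mathsf{G}^{(w)}(x)]$ and $\epsilon':=\epsilon/8$. An estimate $(\hat f,\hat{\mathsf{G}})$ at $x\in C$ is called {\em accurate} if
\[
|\hat f-f(x)|\le\epsilon',\qquad\|\hat{\mathsf{G}}-\bar{\mathsf{G}}(x)\|\le\frac{\epsilon'}{2R},\qquad\|\hat{\mathsf{G}}\|\le G.
\]
Since $f(x)=\int_0^1\langle\bar{\mathsf{G}}(tx),x\rangle\,dt$, both components can be taken to be sample means of bounded variables computed from the oracle. By \eqref{hoeffding}, $O((GR/\epsilon)^2\log(2/\beta))$ calls with fresh indices give an accurate estimate with probability at least $1-\beta$. The {\em corrected run} of a procedure is the run in which every inaccurate estimate is replaced with the exact value. It is used only in the analysis.

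For a level $\ell\in\mathbb{R}$ and $y\in H$, the point $S_\ell(y)\in C$ is computed as follows. Start at $z:=P_C(y)$ and form an estimate at $z$. If $\hat f\le\ell$, return $z$. Otherwise replace $z$ with $P_C(z-\epsilon'\hat{\mathsf{G}}/G^2)$ and repeat. After $\lceil(2GR/\epsilon')^2\rceil+1$ rounds, return the current point in any case. The level is called {\em correct} if $3\epsilon'\le\ell-f^\star\le4\epsilon'$.

\begin{prop}\label{prop:level}
In a corrected run at a correct level,
\[
f(S_\ell(y))\le f^\star+5\epsilon'\quad\text{and}\quad\|S_\ell(y)-x^\star\|\le\|y-x^\star\|\qquad(y\in H).
\]
\end{prop}

\begin{proof}
If $\hat f>\ell$, then $f(z)-f^\star>2\epsilon'$. Since $\|z-x^\star\|\le2R$, convexity gives $\langle\hat{\mathsf{G}},z-x^\star\rangle>\epsilon'$. The update therefore decreases $\|z-x^\star\|^2$ by at least $(\epsilon'/G)^2$. This quantity is initially at most $4R^2$, so the test $\hat f\le\ell$ is passed before the rounds are exhausted. At that moment, $f(z)\le\ell+\epsilon'$.
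\end{proof}

A {\em trial of size $m$} is a randomized procedure that, given $\ell$, applies $S_\ell$ at most $m$ times, makes at most $m$ further oracle calls, and outputs the values of $S_\ell$ that it computed. It {\em succeeds} if one of its outputs satisfies
\[
V_\delta(x)\le\theta':=\frac{\eta+\theta}{2}.
\]

\begin{prop}\label{prop:restart}
Suppose that the corrected run of a trial of size $m$ succeeds with probability at least $p$ at every correct level. Then
\[
\cN\le\Bigl(\frac{2mGR}{p\,\epsilon(\theta-\eta)}\Bigr)^{c}.
\]
\end{prop}

\begin{proof}
The grid $\epsilon'\mathbb{Z}\cap[-GR,2GR]$ contains a correct level. Run $\lceil3/p\rceil$ independent trials at each grid level. At every output, estimate $f$ to within $\epsilon'$ and $V_\delta$ to within $(\theta-\eta)/4$ from fresh samples. Accept the outputs whose estimate of $V_\delta$ is at most $\theta-(\theta-\eta)/4$. Return an accepted output with the smallest estimate of $f$, or $0$ if there is none.

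The number of estimates is at most $K=O(mp^{-1}(GR/\epsilon)^3)$. By \eqref{hoeffding}, each can be made accurate with probability at least $1-1/(10K)$ at a cost of $O(((GR/\epsilon)^2+(\theta-\eta)^{-2})\log(2K))$ calls. This gives the stated count, and the actual run agrees with the corrected run with probability at least $9/10$.

In the corrected run, some trial at a correct level succeeds with probability at least $1-e^{-3}$. Its successful output is accepted and has objective value at most $f^\star+5\epsilon'$. The returned point then satisfies $V_\delta\le\theta$ and $f\le f^\star+7\epsilon'$. Finally, $1/10+e^{-3}<1/3$.
\end{proof}

In what follows, $\cI^\star:=\{w\colon\rho^{(w)}(x^\star)\le\sigma\}$. This set is unknown to the algorithms, and $\mu(\cI\setminus\cI^\star)\le\eta$.

\section{Stochastic relaxation algorithm for comparable risk levels}\label{sec:3}

This section analyzes the following trial, which is intended for the case in which $\theta/\eta$ is bounded and for the case $\eta=0$.

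\begin{algorithm}[ht]
\caption{Stochastic relaxation trial at level $\ell$}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $n$ and $\lambda_0,\ldots,\lambda_{n-1}>0$
\STATE $x_0:=S_\ell(0)$
\FOR{$k=0,\ldots,n-1$}
\STATE Draw $\lceil\log(2n)/\theta'\rceil$ indices. Let $w_k$ be the first one with $\rho^{(w_k)}(x_k)>\delta$.
\STATE $u_k:=(T^{(w_k)}(x_k)-x_k)/\rho^{(w_k)}(x_k)$, or $u_k:=0$ if there is no such index
\STATE $x_{k+1}:=S_\ell(x_k+\lambda_ku_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The trial succeeds if it uses only indices in $\cI^\star$. The idea of restarting a mistake-driven method until it avoids all outliers was used for half-spaces in \cite{dkm20}. The additional feature here is the step-size rule. The error term in \eqref{cut1} shrinks as $x_k$ approaches $x^\star$, so the steps can be increased.

\subsection{Assumptions for analysis of Algorithm \ref{algo:1}}

\begin{assum}\label{assum:1}
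The inequality $\delta>\delta_\star$ holds, and
\[
q_0:=\frac{\Delta}{\delta^2},\qquad\lambda_k:=\frac{\delta q_k}{4},\qquad q_{k+1}:=q_k+\frac{\lambda_k^2}{R^2}.
\]
The integer $n$ is the first $k$ for which $q_k>1+q_0$.
\end{assum}

\subsection{Success probability of Algorithm \ref{algo:1}}

\begin{thm}\label{thm:1}
Under Assumption \ref{assum:1}, $n\le32R^2/\Delta$, and the corrected run of Algorithm \ref{algo:1} at a correct level succeeds with probability at least
\[
\frac12\Bigl(\frac{1-\nu}{1+\nu}\Bigr)^{n}.
\]
\end{thm}

Call step $k$ {\em valid} if $w_k$ exists and belongs to $\cI^\star$. The proof rests on the following lemma.

\begin{lem}\label{lem:valid}
In the setting of Theorem \ref{thm:1}, the steps $0,\ldots,n-1$ cannot all be valid.
\end{lem}

\begin{proof}
Suppose that they are. It suffices to show by induction that
\begin{equation}\label{radius}
\|x_k-x^\star\|^2\le R^2(1+q_0-q_k)\qquad(0\le k\le n),
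\end{equation}
because the right side is negative for $k=n$. Proposition \ref{prop:level} gives the case $k=0$.

Assume \eqref{radius} for some $k<n$, and put $s:=q_k-q_0\in[0,1]$. Then $\|x_k-x^\star\|\le R(1-s/2)$. Since $\rho\mapsto\rho-a/\rho$ is increasing for $a\ge0$, inequality \eqref{cut1} gives
\[
\langle u_k,x^\star-x_k\rangle\ge\frac{\delta^2-\sigma^2-\sigma R(1-s/2)}{\delta}=\frac{\Delta+\sigma Rs/2}{\delta}.
\]
Moreover, $\delta^2\le\Delta+2\sigma R$, so $\delta^2q_k=\Delta+\delta^2s\le2\Delta+2\sigma Rs$. Therefore $\langle u_k,x^\star-x_k\rangle\ge\lambda_k$. Proposition \ref{prop:level} now yields $\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-\lambda_k^2$, which proves \eqref{radius} for $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Put $\beta:=\delta^2/(16R^2)\le1/16$, so that $q_{k+1}=q_k+\beta q_k^2$. For $k<n$, one has $q_k\le2$ and hence
\[
\frac1{q_k}-\frac1{q_{k+1}}=\frac{\beta}{1+\beta q_k}\ge\frac\beta2.
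\]
Summation gives $n\le2/(\beta q_0)=32R^2/\Delta$.

Let $\mathcal{E}_k$ be the event that $V_\delta(x_k)\le\theta'$ or step $k$ is valid. Condition on the history up to $x_k$, and suppose that $V_\delta(x_k)>\theta'$. Then $w_k$ exists with probability at least $1-1/(2n)$. Given that it exists, its law is $\mu$ conditioned on $\rho^{(w)}(x_k)>\delta$. It therefore lies in $\cI^\star$ with probability at least $1-\eta/\theta'=(1-\nu)/(1+\nu)$. Consequently,
\[
\PP\Bigl(\bigcap_{k<n}\mathcal{E}_k\Bigr)\ge\Bigl(1-\frac1{2n}\Bigr)^n\Bigl(\frac{1-\nu}{1+\nu}\Bigr)^n\ge\frac12\Bigl(\frac{1-\nu}{1+\nu}\Bigr)^n.
\]
By Lemma \ref{lem:valid}, the trial succeeds on this intersection.
\end{proof}

\subsection{Complexity analysis of Algorithm \ref{algo:1}}

\begin{prop}\label{prop:comp1}
Let $\delta>\delta_\star$. Then $\cN\le\Pi^c$ if $\eta=0$, and $\cN\le\Pi^c\exp(c\,\Gamma/\nu)$ if $\eta>0$.
\end{prop}

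\begin{proof}
The size of the trial is bounded by a fixed power of $\Pi$. For $\nu>0$,
\[
\log\frac{1+\nu}{1-\nu}=\sum_{j\ge1}\frac{2\nu^{2j-1}}{2j-1}\le\frac2\nu\sum_{j\ge1}\frac{\nu^{2j}}{j}=\frac{2\Lambda}{\nu}.
\]
Both assertions follow from Theorem \ref{thm:1} and Proposition \ref{prop:restart}.
\end{proof}

\begin{rem}\label{rem:proj}
Suppose that every $T^{(w)}$ is a metric projection. At a valid step, the projection inequality gives $\langle u_k,T^{(w_k)}(x^\star)-x_k\rangle>\delta$, and hence $\langle u_k,x^\star-x_k\rangle>\delta-\sigma$. The argument above then works with $\lambda_k:=\delta-\sigma$ and any $n>R^2/(\delta-\sigma)^2$. Thus projections admit a dimension-free bound for every $\delta>\sigma$.
\end{rem}

\section{Stochastic Halpern-type algorithm for separated risk levels}\label{sec:4}

For small $\nu$, the exponent in Proposition \ref{prop:comp1} is linear in $\nu$. This section makes it quadratic. Let $\gamma:=\delta-\delta_\star>0$ and, for $x\in C$, put
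\[
u^{(w)}(x):=
\begin{cases}
A^{(w)}(x)/\|A^{(w)}(x)\|&\text{if }\rho^{(w)}(x)>\delta,\\
0&\text{otherwise.}
\end{cases}
\]
By \eqref{anchor}, $\|A^{(w)}(x)\|$ differs from $\rho^{(w)}(x)$ by at most $\sigma\le\delta_\star$. Hence $u^{(w)}(x)$ is well defined, and \eqref{cut3} gives
\begin{equation}\label{margin}
\langle u^{(w)}(x),x^\star-x\rangle\ge\gamma\|u^{(w)}(x)\|^2\qquad(w\in\cI^\star,\ x\in C).
\end{equation}
Also, $V_\delta(x)=\int\|u^{(w)}(x)\|^2\,d\mu(w)$.

\begin{algorithm}[ht]
\caption{Halpern-type trial with random discarding at level $\ell$}\label{algo:2}
\begin{algorithmic}[1]
\REQUIRE $n$
\STATE $x_0:=S_\ell(0)$, and $z_0(w):=0$ for all $w$
\FOR{$k=0,\ldots,n-1$}
\STATE $v_k(w):=u^{(w)}(x_k)$ if $z_k(w)>-\sqrt n$, and $v_k(w):=0$ otherwise
\STATE Draw an index $w_k$ and an independent isonormal process $g_k$.
\STATE $x_{k+1}:=S_\ell(x_k+\gamma v_k(w_k))$
\STATE $z_{k+1}(w):=z_k(w)+g_k(v_k(w))$
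\ENDFOR
\end{algorithmic}
\end{algorithm}

Each constraint has a score $z_k(w)$ that moves only while the constraint is violated. The constraint is discarded permanently once its score is at most $-\sqrt n$. The functions $v_k$ and $z_k$ are never tabulated. When $w_k$ is drawn, $v_k(w_k)$ is found by evaluating $T^{(w_k)}$ at $x_0,\ldots,x_k$ and replaying its score. Hence the trial has size at most $2n^2$.

All scores are driven by the same processes $g_k$. A single change of measure, whose cost does not depend on the dimension or on $\cI$, therefore gives a drift to every score at once. This change of measure is suggested by stochastic localization \cite{eldan}.

\subsection{Assumptions for analysis of Algorithm \ref{algo:2}}

\begin{assum}\label{assum:2}
The inequalities $\delta>\delta_\star$ and $\nu\le1/36$ hold, and $n:=\lceil48R^2/(\gamma^2\theta)\rceil$.
\end{assum}

Let $\cF_k$ be generated by all randomness introduced before $w_k$ is drawn, including the whole processes $g_0,\ldots,g_{k-1}$. Then $x_k$, $z_k(w)$, and $v_k(w)$ are $\cF_k$-measurable.

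\subsection{Success probability of Algorithm \ref{algo:2}}

\begin{thm}\label{thm:2}
Under Assumption \ref{assum:2}, the corrected run of Algorithm \ref{algo:2} at a correct level succeeds with probability at least $\frac14\exp(-4t^2)$, where $t:=\max\{1,96\nu R/\gamma\}$.
\end{thm}

The proof uses three lemmas, all in the setting of the theorem. Sums and products over $k$ run from $0$ to $n-1$. Put $\tau:=t/(R\sqrt n)$ and
\[
Z_k:=\exp\Bigl(\tau g_k(x^\star-x_k)-\frac{\tau^2}{2}\|x^\star-x_k\|^2\Bigr),\qquad d\QQ:=\prod_kZ_k\,d\PP.
\]

\begin{lem}\label{lem:tilt}
$\QQ$ is a probability measure, and $\PP(\mathcal{E})\ge e^{-4t^2}\QQ(\mathcal{E})^2$ for every event $\mathcal{E}$. Under $\QQ$ and conditionally on $\cF_k$, the index $w_k$ has law $\mu$, and $g_k(v)$ is normal with mean $\tau\langle v,x^\star-x_k\rangle$ and variance $\|v\|^2$ for every $\cF_k$-measurable $v$.
\end{lem}

\begin{proof}
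The factor $Z_k$ is $\cF_{k+1}$-measurable. Given $\cF_k$ and $w_k$, it has mean $1$ and second moment $\exp(\tau^2\|x^\star-x_k\|^2)\le\exp(4t^2/n)$. Hence $\prod_kZ_k$ has mean $1$ and second moment at most $e^{4t^2}$. The Cauchy--Schwarz inequality gives the first assertion.

For bounded $\cF_{k+1}$-measurable $X$, one has $\E_\QQ[X|\cF_k]=\E[XZ_k|\cF_k]$. This leaves the conditional law of $w_k$ unchanged. The last assertion is the usual shift of the mean under an exponential tilt of the Gaussian pair $(g_k(v),g_k(x^\star-x_k))$.
\end{proof}

For fixed $w$, define
\[
a(w):=\E_\QQ\sum_k\|v_k(w)\|^2\le n,\qquad b(w):=\E_\QQ\sum_k\langle v_k(w),x^\star-x_k\rangle.
\]
By Lemma \ref{lem:tilt}, the variables $\xi_k(w):=g_k(v_k(w))-\tau\langle v_k(w),x^\star-x_k\rangle$ are martingale differences under $\QQ$, and
\begin{gather}
z_n(w)=\sum_k\xi_k(w)+\tau\sum_k\langle v_k(w),x^\star-x_k\rangle,\label{score}\\
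\E_\QQ\Bigl(\sum_k\xi_k(w)\Bigr)^2=\E_\QQ\sum_k\xi_k(w)^2=a(w).\label{variance}
\end{gather}
The next lemma limits how far any one constraint can push the iterates away from $x^\star$.

\begin{lem}\label{lem:bad}
For every $w\in\cI$, $b(w)\ge-2nR/t-2R$.
\end{lem}

\begin{proof}
A score moves only while it exceeds $-\sqrt n$. Hence
\[
z_n(w)\ge-\sqrt n-\max_k|g_k(v_k(w))|\ge-\sqrt n-\Bigl(\sum_k\xi_k(w)^2\Bigr)^{1/2}-2\tau R.
\]
Taking expectations and using \eqref{score} and \eqref{variance} gives $\tau b(w)\ge-2\sqrt n-2\tau R$. Division by $\tau$ proves the lemma.
\end{proof}

Constraints in $\cI^\star$ may also be discarded, but this costs only a factor of two in their expected number of violations.

\begin{lem}\label{lem:good}
For every $w\in\cI^\star$,
\[
b(w)\ge\gamma a(w)\quad\text{and}\quad\E_\QQ\sum_k\|u^{(w)}(x_k)\|^2\le2a(w).
\]
\end{lem}

\begin{proof}
The first inequality follows from \eqref{margin}. By \eqref{margin} and \eqref{score}, $z_n(w)\ge\sum_k\xi_k(w)$. Chebyshev's inequality and \eqref{variance} therefore give $\QQ(z_n(w)\le-\sqrt n)\le a(w)/n$. Outside this event, $w$ is never discarded, so $u^{(w)}(x_k)=v_k(w)$ for all $k$. On this event, $\sum_k\|u^{(w)}(x_k)\|^2\le n$. The two contributions to the expectation are each at most $a(w)$.
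\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Proposition \ref{prop:level} gives $\|x_0-x^\star\|\le R$ and
\[
\|x_{k+1}-x^\star\|^2\le\|x_k-x^\star\|^2-2\gamma\langle v_k(w_k),x^\star-x_k\rangle+\gamma^2\|v_k(w_k)\|^2.
\]
Sum over $k$ and take expectations under $\QQ$. Since $w_k$ has conditional law $\mu$,
\[
2\gamma\int b\,d\mu\le R^2+\gamma^2\int a\,d\mu.
\]
Apply Lemma \ref{lem:good} on $\cI^\star$. On its complement, which has measure at most $\eta$, apply Lemma \ref{lem:bad} and $a\le n$. This yields
\[
\frac1n\int_{\cI^\star}a\,d\mu\le\frac{R^2}{\gamma^2n}+\eta+\frac{4\eta R}{\gamma t}+\frac{4\eta R}{\gamma n}
\le\frac{2R^2}{\gamma^2n}+\eta+\frac{4\eta R}{\gamma t},
\]
where $4\eta\le1$ and $\gamma\le R$ were used. The second part of Lemma \ref{lem:good} now gives
\[
\frac1n\sum_k\E_\QQ V_\delta(x_k)\le\eta+\frac2n\int_{\cI^\star}a\,d\mu\le3\eta+\frac{4R^2}{\gamma^2n}+\frac{8\eta R}{\gamma t}.
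\]
Each of the last three terms is at most $\theta/12$. By Markov's inequality, $\min_kV_\delta(x_k)\le\theta/2\le\theta'$ with $\QQ$-probability at least $1/2$. Lemma \ref{lem:tilt} converts this into the stated bound under $\PP$.
\end{proof}

\subsection{Complexity analysis of Algorithm \ref{algo:2}}

\begin{prop}\label{prop:comp2}
If $\delta>\delta_\star$ and $\nu\le1/36$, then $\cN\le\Pi^c\exp(c\,\Gamma\delta^2/\Delta)$.
\end{prop}

\begin{proof}
Since $\gamma\ge\Delta/(2\delta)$, the size $2n^2$ is bounded by a fixed power of $\Pi$. Since also $\nu^2\le\Lambda$, one has $\nu^2R^2/\gamma^2\le4\Gamma\delta^2/\Delta$. Apply Theorem \ref{thm:2} and Proposition \ref{prop:restart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
If $\nu\le1/36$, take the better of Propositions \ref{prop:comp1} and \ref{prop:comp2}. Otherwise $1/\nu<36\le36\omega$, and Proposition \ref{prop:comp1} suffices.
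\end{proof}

The direction \eqref{anchor} also handles the mean square residual $\Phi(x):=\E[\rho^{(w)}(x)^2]$, which for projections defines the generalized convex feasible set. For the feasibility problem, neither restarts nor discarding is needed.

\begin{prop}\label{prop:ms}
Assume {\em(A1)} and that $\Phi(y)\le\sigma^2$ for some $y\in C$. Let $\lambda\in(0,1)$, $x_0:=0$, and $x_{k+1}:=P_C(x_k+\lambda A^{(w_k)}(x_k))$, where the $w_k$ are independent with law $\mu$. Then
\[
\frac1n\sum_{k=0}^{n-1}\E\,\Phi(x_k)\le\frac{1+\lambda}{1-\lambda}\,\delta_\star^2+\frac{R^2}{2\lambda(1-\lambda)n}.
\]
\end{prop}

\begin{proof}
Let $x\in C$. Integrate \eqref{cut1}, use $\E\rho^{(w)}(y)\le\sigma$, and add \eqref{cut2}. This gives $\E\langle A^{(w)}(x),y-x\rangle\ge\Phi(x)-\delta_\star^2$. Also, $\E\|A^{(w)}(x)\|^2\le2\Phi(x)+2\delta_\star^2$. Hence
\[
\E\|x_{k+1}-y\|^2\le\E\|x_k-y\|^2-2\lambda(1-\lambda)\E\,\Phi(x_k)+2\lambda(1+\lambda)\delta_\star^2,
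\]
and summation proves the assertion.
\end{proof}

\section{Lower bounds}\label{sec:5}

All instances in this section have $C=B(R)$ and finitely many indices. The bounds remain valid if the algorithm knows $\mu$ and may choose indices freely.

Each proof constructs a family of instances with a common $\mu$, together with one {\em reference oracle}. Each instance has an {\em exceptional set} that contains all of its approximate solutions and outside of which its oracle agrees with the reference oracle. An algorithm with $N$ calls, run against the reference oracle, produces at most $N+1$ points, counting its queries and its output. If none of them is exceptional for a given instance, the run on that instance with the same randomness is identical and fails. Therefore,
\begin{equation}\label{principle}
\PP(\text{success on the instance})\le\PP(\text{some point of the reference run is exceptional}).
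\end{equation}

\subsection{Lower bound below the threshold}

\begin{thm}\label{thm:3}
Theorem \ref{thm:main}(i) holds even for instances with $f=0$ and two equally likely mappings.
\end{thm}

The following lemma lowers the residual of a mapping near a point $y$ without changing the mapping far from $y$.

\begin{lem}\label{lem:gadget}
Let $0<r<R$. There is a number $b\ge\sqrt{\sigma(r+\sigma)}$, with strict inequality if $\sigma>0$, that has the following property. For every unit vector $e$, every $\beta\in\mathbb{R}$, and every $y$ with $\|y\|=R$, there is a firmly nonexpansive mapping $T_{y,e,\beta}$ such that
\begin{enumerate}
\item[{\em(a)}] $\|y-T_{y,e,\beta}(y)\|\le\sigma$ if $\langle e,y\rangle=\beta$;
\item[{\em(b)}] on $\{x\colon\|x-y\|\ge\sqrt{rR}\}$, it agrees with a mapping $T^\circ_{e,\beta}$ that does not depend on $y$ and satisfies
\[
\langle e,x-T^\circ_{e,\beta}(x)\rangle=b+\tfrac12(\langle e,x\rangle-\beta)\qquad(x\in H).
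\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $s:=\sigma r/(r+2\sigma)$ and $\alpha:=s/R\in[0,1)$. Direct calculation gives
\[
\sqrt{\sigma^2-s^2}=\frac{2\sigma\sqrt{\sigma(r+\sigma)}}{r+2\sigma},\qquad
\sqrt{s(r-s)}=\frac{r\sqrt{\sigma(r+\sigma)}}{r+2\sigma},
\]
so these two numbers add up to $\sqrt{\sigma(r+\sigma)}$. Define
\[
\psi(x):=\sqrt{\sigma^2-s^2}+\sqrt{\alpha(1-\alpha)}\,\min\{\sqrt{rR},\|x-y\|\}.
\]
For $\|x-y\|\ge\sqrt{rR}$, this function has the constant value
\[
b:=\sqrt{\sigma^2-s^2}+\sqrt{s(r-sr/R)}.
\]
Since $r<R$, the number $b$ satisfies the stated inequality. Write $x':=x-\langle e,x\rangle e$ and define $T=T_{y,e,\beta}$ by
\[
x-T(x):=\alpha x'+\Bigl(\frac{\langle e,x\rangle-\beta}{2}+\psi(x)\Bigr)e.
\]
Then $2T(x)-x=(1-2\alpha)x'+(\beta-2\psi(x))e$. The two terms are orthogonal and have Lipschitz constants at most $|1-2\alpha|$ and $2\sqrt{\alpha(1-\alpha)}$, whose squares add up to $1$. Hence $T$ is firmly nonexpansive.

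If $\langle e,y\rangle=\beta$, then $\|y-T(y)\|^2\le\alpha^2R^2+\sigma^2-s^2=\sigma^2$, which is (a). Replacing $\psi$ with the constant $b$ defines $T^\circ_{e,\beta}$ and gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Since $\sigma<\delta<\delta_\star$, one has $\sigma>0$ and $r:=(\delta^2-\sigma^2)/\sigma\in(0,R)$. Lemma \ref{lem:gadget} gives $b>\delta$. Choose a unit vector $e$ and a subspace $E\perp e$ of dimension $d-1$. For $y\in E$ with $\|y\|=R$, let the two mappings be $T_{y,e,0}$ and $T_{y,-e,0}$. By (a), $V_\sigma(y)=0$, so $y$ solves this instance.

If $\|x-y\|\ge\sqrt{rR}$, the two residuals at $x$ are at least $|b+\langle e,x\rangle/2|$ and $|b-\langle e,x\rangle/2|$. One of them exceeds $\delta$, so $V_\delta(x)\ge1/2>\theta$. Thus the open ball of radius $\sqrt{rR}$ about $y$ is an exceptional set for the reference mappings $T^\circ_{\pm e,0}$.

Let $y$ be uniform on the sphere of radius $R$ in $E$, and fix $x\in H$. If $x$ is exceptional, then $\|P_Ex-y\|<\sqrt{rR}<R$. Hence $P_Ex\ne0$, and $y$ makes an angle less than $\varphi:=\arcsin\sqrt{r/R}$ with $P_Ex$. The probability of this is at most
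\[
\frac{\int_0^\varphi\sin^{d-3}u\,du}{2\int_0^{\pi/2}\sin^{d-3}v\,dv}\le\frac12\sin^{d-2}\varphi=\frac12\Bigl(\frac rR\Bigr)^{(d-2)/2}.
\]
The inequality follows from the substitution $\sin u=\sin\varphi\sin v$, for which $du\le\sin\varphi\,dv$. Averaging \eqref{principle} over $y$ gives $2/3\le\frac12(N+1)(r/R)^{(d-2)/2}$, which proves the theorem.
\end{proof}

\begin{rem}\label{rem:ms}
In these instances, $\Phi(y)\le\sigma^2$, while $\Phi(x)\ge b^2>\delta^2$ outside the exceptional set. The construction works for every $\delta\in(\sigma,\delta_\star)$. Letting $d\to\infty$ and then $\delta\to\delta_\star$ shows that, in infinite dimension, no algorithm with a bounded number of calls can guarantee a bound below $\sigma(R+\sigma)$ on $\E\,\Phi$ at its output. A uniformly chosen iterate in Proposition \ref{prop:ms} attains this bound in the limit $\lambda\to0$, $\lambda n\to\infty$.
\end{rem}

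\subsection{Lower bound above the threshold}

\begin{thm}\label{thm:4}
Let $\dim H=\infty$ and $\theta\le1/4$.
\begin{enumerate}
\item[{\em(i)}] If $\delta\le R/6$, then $\cN+1\ge\frac12\exp(R^2\Lambda/(12096\,\delta^2))$, even for instances in which $f=0$ and every $T^{(w)}$ is a metric projection.
\item[{\em(ii)}] If $\delta_\star<\delta\le R/48$ and $\epsilon\le G(\delta-\delta_\star)$, then $\cN+1\ge\frac12\exp(10^{-6}\Gamma)$.
\end{enumerate}
\end{thm}

Part (ii) is Theorem \ref{thm:main}(iii). Part (i) shows that, for $\delta\ge2\delta_\star$, an exponent of order $\Gamma$ is already necessary for feasibility problems with projections.

Both proofs attach a hidden vertex to a convex body, as in lower bounds for approximating the diameter \cite{brieden}. Here the body is an entropy ball, chosen so that all of its points violate many constraints. The proof of (c) below is a special case of Csisz\'ar's argument for convex sets of distributions \cite{csiszar}.

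\begin{lem}\label{lem:family}
Let $0<\eta<\theta\le1/4$ and $0<t\le s/6$, and suppose that $h_0:=s^2\Lambda/(12096\,t^2)-1/28$ is positive. Then there are a finite-dimensional Euclidean space $E$, a finite set $Y\subset E$ of vectors of norm $s$, a nonempty compact convex set $K\subset E$, and finitely many inequalities $\langle e_w,x\rangle\le\beta_w$ with $\|e_w\|=1$ and with positive weights of total less than $1-\theta$, such that
\begin{enumerate}
\item[{\em(a)}] for every $y\in Y$, the indices with $\langle e_w,y\rangle\ne\beta_w$ have total weight $\eta$;
\item[{\em(b)}] if $x\in E$ and $\mathrm{dist}(x,K)\le t$, the indices with $\langle e_w,x\rangle-\beta_w>t$ have total weight greater than $\theta$;
\item[{\em(c)}] for every $u\in E$, the fraction of $y\in Y$ with $\langle u,y\rangle>\max_{z\in K}\langle u,z\rangle$ is at most $e^{-h_0}$.
\end{enumerate}
\end{lem}

\begin{proof}
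Integers $L\ge1$ and $M\ge2$ and a number $h\ge h_0$ are chosen below. Let $E:=\mathbb{R}^{L\times M}$ and $\lambda:=s/\sqrt L$. Let $\mathcal{P}$ be the set of matrices $p\in E$ whose rows $p_i$ are probability vectors, and put
\[
D(p):=\sum_{i,j}p_{ij}\log(Mp_{ij})=\sum_i\bigl(\log M-\mathrm{Ent}(p_i)\bigr),
\]
where $\mathrm{Ent}$ is the Shannon entropy. Define
\[
K:=\{\lambda p\colon p\in\mathcal{P},\ D(p)\le h\},\qquad
Y:=\{\lambda p\colon p\in\mathcal{P}\cap\{0,1\}^{L\times M}\}.
\]

To prove (c), let $Y'$ be the set of $y$ in question, and assume that it is nonempty. Its mean $\lambda p$ lies outside $K$, so $D(p)>h$. The rows of $p$ are the marginals of the uniform distribution on $Y'$. Subadditivity of entropy gives $\log|Y'|\le\sum_i\mathrm{Ent}(p_i)=\log|Y|-D(p)$. Hence $|Y'|/|Y|\le e^{-h}$.

For $x$ as in (b), there is $p\in\mathcal{P}$ with $D(p)\le h$ and $|x_{ij}-\lambda p_{ij}|\le t$ for all $i,j$. The choice of parameters and inequalities depends on $\nu$.

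{\em Case 1: $\nu\le19/20$.} Put
\[
M:=\lceil2/\nu\rceil\le3/\nu,\qquad L:=\lfloor s^2/(16M^2t^2)\rfloor,\qquad h:=L/28.
\]
In this range $\Lambda\le3\nu^2$, so $L\ge s^2\Lambda/(432t^2)-1=28h_0>0$. Thus $L\ge1$ and $h\ge h_0$. Also, $\lambda\ge4Mt$. Take the inequalities $x_{ij}\le0$, each with weight $\eta/L$. Their total weight is $M\eta<3\theta\le1-\theta$, and (a) holds.

The function $\phi(z):=z\log z-z+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. Since $\sum_{i,j}\phi(Mp_{ij})=MD(p)$, at most $7Mh=LM/4$ entries satisfy $p_{ij}\le1/(2M)$. Every other entry has $x_{ij}>\lambda/(2M)-t\ge t$. These entries have total weight at least $3M\eta/4\ge3\theta/2$, which proves (b).

{\em Case 2: $\nu>19/20$.} Put
\[
M:=\Bigl\lceil\frac{\nu}{2(1-\nu)}\Bigr\rceil\ge10,\qquad L:=\Bigl\lfloor\frac{s^2}{36t^2}\Bigr\rfloor\ge\frac{s^2}{72t^2},\qquad h:=\frac L6\log M.
\]
In this range $M\ge(1-\nu)^{-1/2}$, so $\log M\ge\Lambda/2$ and $h\ge s^2\Lambda/(864t^2)\ge h_0$. Also, $\lambda\ge6t$. Take the inequalities $-x_{ij}\le-\lambda$, each with weight $\eta/(L(M-1))$. Their total weight is at most $2\eta<1-\theta$, and (a) holds.

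If $\lambda-x_{ij}\le t$, then $p_{ij}\ge1-2t/\lambda\ge2/3$. A row has at most one such entry. A row that has one has entropy at most $\log2+\frac13\log M\le\frac23\log M$, and so it contributes at least $\frac13\log M$ to $D(p)$. Hence there are at most $L/2$ such entries. The remaining entries have total weight at least
\[
\frac{(LM-L/2)\,\eta}{L(M-1)}=\eta+\frac{\eta}{2(M-1)}>\eta+\frac{\eta(1-\nu)}{\nu}=\theta,
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
In each part, Lemma \ref{lem:family} is applied with values of $s$ and $t$ given below, and it is shown that
\begin{equation}\label{goal}
N+1\ge\frac12\exp\Bigl(\frac{s^2\Lambda}{12096\,t^2}\Bigr)=\frac12e^{h_0+1/28}.
\end{equation}
This is trivial if $h_0\le0$, which includes the case $\eta=0$. Assume therefore that $h_0>0$.

Regard $E$ as a subspace of $H$. For $y\in Y$, put
\[
K_y:=\mathrm{conv}(K\cup\{y\}),\qquad X_y:=\{x\in H\colon\langle x-P_K(x),y-P_K(x)\rangle>0\}.
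\]
The variational characterization of projections shows that $P_{K_y}=P_K$ outside $X_y$. By Lemma \ref{lem:family}(c) with $u=P_E(x)-P_K(x)$, each $x\in H$ belongs to $X_y$ for at most a fraction $e^{-h_0}$ of the points $y\in Y$.

(i) Take $s:=R$ and $t:=\delta$. Let $T^{(w)}$ be the projection onto $\{x\in H\colon\langle e_w,x\rangle\le\beta_w\}$, with probability equal to its weight. Give the remaining probability, which exceeds $\theta$, to $P_{K_y}$. Then $V_0(y)\le\eta$, so $y$ solves the instance. The reference oracle uses $P_K$ in place of $P_{K_y}$.

If $x\notin X_y$ and $V_\delta(x)\le\theta$, then $\|x-P_K(x)\|\le\delta$, and Lemma \ref{lem:family}(b) applied to $P_E(x)$ gives a contradiction. Hence $X_y$ is an exceptional set. Averaging \eqref{principle} over $Y$ gives $2/3\le(N+1)e^{-h_0}$, which implies \eqref{goal}.

(ii) Put $\gamma:=\delta-\delta_\star$ and $\kappa:=\gamma/\delta\in(0,1]$, and take
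\[
s:=\frac{R\sqrt\kappa}{2},\qquad t:=4\gamma,\qquad r:=\Bigl(1-\frac\kappa2\Bigr)R.
\]
Since $R\ge48\delta$, one has $s\ge24\sqrt{\gamma\delta}\ge6t$. Since $\gamma\delta\le\Delta$, one has $s^2/t^2\ge R^2/(64\Delta)$. As $64\cdot12096<10^6$, inequality \eqref{goal} implies the assertion. The number $b$ of Lemma \ref{lem:gadget} satisfies
\[
b\ge\sqrt{\sigma(r+\sigma)}\ge(1-\kappa)\delta_\star\ge\delta-2\gamma.
\]

Let $(a_j)_{j\ge1}$ be an orthonormal sequence in $E^\perp$. For $y\in Y$ and $j\ge1$, put $x^\star:=y+\sqrt{R^2-s^2}\,a_j$, which has norm $R$. Let $T^{(w)}:=T_{x^\star,e_w,\beta_w}$, with probability equal to its weight, and give the remaining probability to $\mathrm{Id}$. For all indices, let
\[
f^{(w)}(x):=G\,\mathrm{dist}(P_E(x),K_y).
\]
The subgradient is $G$ times the unit vector in the direction of $P_E(x)-P_{K_y}(x)$, or $0$ if this vector vanishes. Lemmas \ref{lem:gadget}(a) and \ref{lem:family}(a) give $V_\sigma(x^\star)\le\eta$. Since $f\ge0$ and $f(x^\star)=0$, the point $x^\star$ is a solution. The reference oracle uses $T^\circ_{e_w,\beta_w}$ and $K$, so it depends on neither $y$ nor $j$.

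The two oracles agree outside $X_y\cup\{x\colon\|x-x^\star\|<\sqrt{rR}\}$. Suppose that $x$ lies outside this set and $f(x)\le\epsilon$. Then $\mathrm{dist}(P_E(x),K)\le t$. By Lemmas \ref{lem:family}(b) and \ref{lem:gadget}(b), the indices with $\rho^{(w)}(x)>b+t/2\ge\delta$ have probability greater than $\theta$. Hence this set is exceptional.

Finally, $\|x-x^\star\|\ge\sqrt{R^2-s^2}-|\langle x,a_j\rangle|$ and $\sqrt{R^2-s^2}>\sqrt{rR}$. The reference run has at most $N+1$ points, and $\langle x,a_j\rangle\to0$ as $j\to\infty$ for each of them. By dominated convergence, $j$ can be chosen so that, with probability at least $9/10$, all of these points are at distance at least $\sqrt{rR}$ from $x^\star$ for every $y\in Y$. Averaging \eqref{principle} over $Y$ for this $j$ gives
\[
\frac23\le\frac1{10}+(N+1)e^{-h_0}.
\]
Since $17/30>\frac12e^{1/28}$, inequality \eqref{goal} follows.
\end{proof}

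\section{Conclusion}\label{sec:6}

Convex stochastic optimization with bounded subgradients was studied under firmly nonexpansive constraints that hold only approximately and only with high probability. For $\theta<1/2$, the tolerance $\sqrt{\sigma(R+\sigma)}$ separates dimension-free solvability from complexity that is exponential in the dimension. Above this threshold, and under the conditions of Theorem \ref{thm:main}(iii), the better of the two algorithms has an exponent of the optimal order $\Gamma$ whenever $\omega$ is bounded.

Two cases are not settled. One is the boundary value $\delta=\delta_\star$. The other is the limit in which $\eta/\theta\to0$ and $\delta/\delta_\star\to1$ simultaneously, where the exponents in the two bounds differ by the factor $\omega$. The absolute constants and the polynomial factors have not been optimized.

\end{document}
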